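\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\Lm}{\Lambda_{\min}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\Large\bf Model Selection Consistency of Lasso by a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Yang bound the probability that the lasso selects the true model in
terms of the largest correlation between the noise and a predictor. We prove
their bound, with its exact threshold, by comparing the lasso objective at a
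minimizer with its value at one other point. The proof uses no subgradient, dual
certificate or matrix inverse, and one of their two design conditions is not
needed. The original statement omits a relation between its constants that its
proof imposes. We relax this relation to the weakest one possible. When there is
only one relevant variable, one inequality in the statement has to be strict.

\medskip
\noindent{\bf Keywords} \ Lasso, Model selection, Sign consistency

\noindent{\bf 2000 MR Subject Classification} \ 62J05, 62J07
\end{abstract}

\section{Introduction}

The lasso of Tibshirani \cite{Tib} adds an $l_1$ penalty to least squares, and
so selects variables while it estimates their coefficients. In the linear model
\[
y_n=X_n\beta_n+\epsilon_n,
\]
a lasso estimator with tuning parameter $\lambda_n>0$ is any
\[
\widehat\beta_n\in\argmin_{b\in\R^{p_n}}
\Big\{\frac12\|y_n-X_nb\|_2^2+\lambda_n\|b\|_1\Big\}.
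\]
Let $\widehat S_n$ and $S_n$ be the supports of $\widehat\beta_n$ and $\beta_n$.
Model selection consistency means that $P(\widehat S_n=S_n)\to1$.

This property is governed by the irrepresentable condition, which is sufficient
under further regularity assumptions and is essentially necessary
\cite{MB,ZY,Zou}. Yang and Yang \cite{YY} work instead with an $l_2$ bound on the
correlations between relevant and irrelevant predictors. Their main theorem
\cite[Theorem 2.1]{YY} is the inequality
\[
P(\widehat S_n=S_n)\ge P(\|W_n\|_\infty\le G_n),
\]
where $W_n=X_n'\epsilon_n/\sqrt n$ and $G_n$ is explicit. Their argument has
three stages. It localizes the error with the help of a second design condition,
removes the irrelevant variables, and then solves the Karush--Kuhn--Tucker (KKT)
equations for the relevant ones.

Two other routes to such results are standard. The primal--dual witness method
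of Wainwright \cite{Wai} (see also \cite{Tro,ZY}) solves the lasso restricted to
$S_n$, constructs a subgradient by inverting the Gram matrix of the relevant
predictors, checks strict dual feasibility, and then excludes other minimizers.
The shortest route we know is that of van de Geer and B\"uhlmann
\cite[Lemmas 6.1 and 6.2]{vdGB}, who eliminate the relevant block from the KKT
equations and use the positivity of a Schur complement. Both routes apply under
an irrepresentable condition, which must first be derived from the $l_2$ bound
(see \cite[Corollary 4.1 and Theorem 5.1]{vdGB}). Both also need a separate
estimate for the relevant coefficients.

In this paper one comparison replaces these steps. We take the error vector of an
arbitrary minimizer, delete its irrelevant coordinates, and multiply the others
by a suitable number $s\in[0,1]$. This lowers the objective unless it leaves the
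vector unchanged. Hence no irrelevant variable is selected and the error
satisfies a quadratic inequality, from which $G_n$ follows by completing a
square. The only tools are the triangle and Cauchy--Schwarz inequalities.

Each of the two operations has been used before. Deleting the irrelevant
coordinates is the second stage of \cite{YY}, and shrinking an estimator towards
its target is the localization device of van de Geer \cite{vdG}. What we add is
to perform them together, with a factor $s$ that makes the contribution of the
relevant coordinates cancel. The completed square is a form of the known
inequality $\|x\|_1\|x\|_\infty\le\frac{1+\sqrt q}{2}\|x\|_2^2$ on $\R^q$
(compare the problems in \cite[Section 2.2]{GVL}).

Section 2 states the theorem and relates it to the statement printed in
\cite{YY}, which needs two corrections. Section 3 deduces consistency. Section 4
shows by examples that neither correction can be avoided. Section 5 contains the
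proof and can be read directly after Section 2.

\section{Data Setting, Notations and Conditions}

From now on we drop the index $n$, except in $G_n$. The design $X$ is a fixed
$n\times p$ matrix with columns $X_1,\dots,X_p$, and the entries of $\epsilon$
are i.i.d.\ with mean $0$ and variance $\sigma^2$. Number the predictors so that
$S=\{1,\dots,q\}$, where $q\ge1$, and put
\[
C=\frac1nX'X=\begin{pmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{pmatrix},\qquad
W=\frac{X'\epsilon}{\sqrt n},\qquad \bmin=\min_{j\le q}|\beta_j|.
\]
The block $C_{11}$ is $q\times q$, and its smallest eigenvalue $\Lm$ is assumed
to be positive. We abbreviate
\[
\mu=\lambda/\sqrt n,\qquad w=\|W\|_\infty .
\]
At $b=\beta+u/\sqrt n$ the lasso objective equals
$\frac12\|\epsilon\|_2^2+V(u)$, where
\[
V(u)=\frac12u'Cu-W'u+\mu\|\sqrt n\,\beta+u\|_1 .
\]
The design conditions of \cite{YY} involve constants $\eta,\delta\in(0,1)$.

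\begin{enumerate}
\item[(C1)] Every column of $C_{12}$ has $l_2$-norm at most $1-\eta$.
\item[(C2)] If $n>\delta^{-1}$, then
$(x'C_{12}z)^2\le\delta^2(x'C_{11}x)(z'C_{22}z)$ for all $x\in\R^q$ and
$z\in\R^{p-q}$.
\end{enumerate}

The proof in \cite[Section 5]{YY} ties these constants to a parameter
$\rho\in(0,1)$ by setting
\begin{equation}\label{old}
1-\eta=\frac{1-\delta}{2}\cdot\frac{1-\rho}{1+\rho}\cdot\frac{\Lm}{\sqrt q}.
\end{equation}
We shall need neither (C2) nor the factor $(1-\delta)/2$.

\begin{thm}\label{main}
Let $\rho\in(0,1)$, and suppose that {\rm(C1)} holds with
\begin{equation}\label{new}
1-\eta<\frac{1-\rho}{1+\rho}\cdot\frac{\Lm}{\sqrt q}.
\end{equation}
Define
\[
G_n=\min\Big\{\sqrt n\,\Lm\Big(\bmin-\frac{\lambda\sqrt q}{\Lm\, n}\Big),\
\frac{\lambda\rho}{\sqrt n}\Big\}.
\]
If $q\ge2$, then on the event $\{\|W\|_\infty\le G_n\}$ every lasso estimator
satisfies $\sign(\widehat\beta)=\sign(\beta)$. In particular,
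\begin{equation}\label{bound}
P(\widehat S=S)\ge P(\|W\|_\infty\le G_n).
\end{equation}
If $q=1$, both assertions hold with the event $\{\|W\|_\infty<G_n\}$.
\end{thm}

\begin{rmk}
As printed, \cite[Theorem 2.1]{YY} asserts \eqref{bound} under (C1) and (C2)
without mentioning \eqref{old}. In that form it is false (Section 4.1). Since
\eqref{old} implies \eqref{new}, Theorem \ref{main} covers the hypotheses that
\cite{YY} actually uses. Moreover, equality may be allowed in \eqref{new}
(Remark \ref{equality}), while every larger value of $1-\eta$ admits a
counterexample satisfying (C2) (Proposition \ref{sharp}). Thus, for $q\ge2$, we
obtain the printed statement for all values of $(q,\Lm,\rho,\eta,\delta)$ for
which it is true.
\end{rmk}

\begin{rmk}
For $q=1$, the bound \eqref{bound} can fail even under \eqref{old} (Section
4.3), which is why the inequality is made strict. If the noise has no atoms, then
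$P(\|W\|_\infty=G_n)=0$ and \eqref{bound} holds unchanged.
\end{rmk}

\begin{rmk}
Under \eqref{new}, each column of $C_{11}^{-1}C_{12}$ has $l_1$-norm at most
$\sqrt q\,(1-\eta)/\Lm<\frac{1-\rho}{1+\rho}$. So \eqref{new}, and with it
\eqref{old}, implies the irrepresentable condition. The methods of
\cite{vdGB,Wai} therefore reach more designs than Theorem \ref{main} does. Our
proof is shorter because it uses the $l_2$ form of (C1) directly.
\end{rmk}

\section{Model selection consistency}

To pass from Theorem \ref{main} to consistency, we normalize the columns and
bound the signal from below.
\begin{enumerate}
\item[(C3)] $\|X_j\|_2^2\le n$ for all $j$, and
$\sqrt n\,\Lm\bmin\ge(\sqrt q+1)\mu$.
\end{enumerate}
Throughout this section we assume (C1), \eqref{new} and (C3), with $\rho$ and
$\sigma$ independent of $n$. Then $G_n=\rho\mu$, each $W_j$ has mean $0$ and
variance at most $\sigma^2$, and for every $q\ge1$,
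\begin{equation}\label{union}
P(\widehat S\ne S)\le\sum_{j=1}^pP(|W_j|\ge\rho\mu).
\end{equation}

\subsection{General dimensional setting $p=O(n^{c_1})$}

\begin{coro}
If $\lambda/\sqrt n\propto n^{c_3/2}$ with $0<c_1<c_3<1$, then
\[
P(\widehat S\ne S)\le\frac{p\sigma^2}{\rho^2\mu^2}=O(n^{c_1-c_3})\to0 .
\]
\end{coro}

\begin{proof}
Apply Chebyshev's inequality to each term of \eqref{union}.
\end{proof}

\subsection{Ultra-high dimensional setting $p=O(\mathrm e^{n^{c_2}})$}

\begin{coro}
If the noise is Gaussian and $\lambda/\sqrt n\propto n^{c_3/2}$ with
$0<c_2<c_3<1$, then
\[
P(\widehat S\ne S)\le2p\exp\Big(-\frac{\rho^2\mu^2}{2\sigma^2}\Big)
=o(\mathrm e^{-n^{c_2}}).
\]
\end{coro}

\begin{proof}
Insert $P(|W_j|\ge t)\le2\exp(-t^2/(2\sigma^2))$ in \eqref{union}.
\end{proof}

\section{Examples}

The first two examples have $p=q+1$, $C_{11}=\Lm I$ and $C_{12}=c\mathbf 1$,
where $c>0$ and $\mathbf 1$ is the vector of ones. Suppose that
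$\sqrt n\,\Lm\beta_j>\mu+w$ for all $j\le q$, and that a minimizer $u$ of $V$
has $u_{q+1}=0$. For $j\le q$, the coordinate $u_j$ then minimizes
$\frac12\Lm t^2-W_jt+\mu|\sqrt n\,\beta_j+t|$, so $u_j=(W_j-\mu)/\Lm$. The right
derivative of $V$ at $u$ in the last coordinate must be nonnegative. Hence
$\widehat S=S$ requires
\begin{equation}\label{nec}
\mu-W_{q+1}-\frac{c}{\Lm}\sum_{j=1}^q(\mu-W_j)\ge0 .
\end{equation}

\subsection{Model selection under (C1) and (C2) alone}

Take $q=2$, $\beta=(2,3,0)'$, $\lambda=n^{3/4}$, standard Gaussian noise, and a
design with
\[
C=\begin{pmatrix}1&0&2/3\\0&1&2/3\\2/3&2/3&1\end{pmatrix}.
\]
This positive definite matrix comes from Zhao and Yu \cite{ZY} and is also
simulated in \cite{YY}. It satisfies (C1) and (C2) with
$1-\eta=\delta=2\sqrt2/3$. The law of $W$ does not depend on $n$, and
$G_n\to\infty$ for each fixed $\rho$, so the right side of \eqref{bound} tends
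to $1$. On the other hand, with probability tending to $1$ we have $w<\mu/7$ and
$2\sqrt n>\mu+w$. The left side of \eqref{nec} is then at most $(7w-\mu)/3<0$.
Therefore $P(\widehat S=S)\to0$.

\subsection{Relationship between $\eta$, $\rho$, $q$ and $\Lm$}

\begin{prop}\label{sharp}
Let $q\ge1$, $\Lm>0$ and $\rho,\eta,\delta\in(0,1)$ satisfy
\[
\theta:=\frac{(1-\eta)\sqrt q}{\Lm}>\frac{1-\rho}{1+\rho}.
\]
There is a model with these constants, with $n>\delta^{-1}$ and with bounded
symmetric i.i.d.\ noise, in which {\rm(C1)} and {\rm(C2)} hold and, for some
$\lambda>0$,
\[
P(\widehat S=S)<P(\|W\|_\infty<G_n).
\]
\end{prop}

\begin{proof}
Take $c=(1-\eta)/\sqrt q$ and $C_{22}=(1-\eta)^2/(\delta^2\Lm)$. Then $C$ is
positive definite and satisfies (C1) and (C2). Let
$a=(-1,\dots,-1,1)'\in\R^{q+1}$. Fix $\tau>0$ so small that $C-\tau^2aa'$ is
positive definite, and write $C-\tau^2aa'=\sum_{k=1}^{q+1}b_kb_k'$. Let the first
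row of $X/\sqrt n$ be $\tau a'$, and let the other rows consist of $m$ copies of
each $b_k'/\sqrt m$. Then $X'X/n=C$. Choose $m$ so large that
$n=1+m(q+1)>\delta^{-1}$ and no entry of $X/\sqrt n$ exceeds $\tau$ in absolute
value.

Choose $\rho_0\in(0,\rho)$ with $\theta>(1-\rho_0)/(1+\rho_0)$. Set
$\mu=\tau/\rho_0$, and set $\beta_j=(\sqrt q+1)\mu/(\sqrt n\,\Lm)$ for $j\le q$.
Then $G_n=\rho\mu>\tau$. Let each $\epsilon_i$ take the values $1,-1,0$ with
probabilities $\alpha,\alpha,1-2\alpha$.

If at most one $\epsilon_i$ is nonzero, then $w\le\tau<G_n$. Hence
$P(w\ge G_n)\le2n^2\alpha^2$. If $\epsilon=(1,0,\dots,0)'$, then $W=\tau a$ and
$\sqrt n\,\Lm\beta_j\ge2\mu>\mu+w$ for $j\le q$, while the left side of
\eqref{nec} equals $\mu[1-\rho_0-\theta(1+\rho_0)]<0$. Hence
$P(\widehat S\ne S)\ge\alpha(1-2\alpha)^{n-1}$, which exceeds $2n^2\alpha^2$ for
small $\alpha>0$.
\end{proof}

\subsection{Noise terms with atoms}

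Let $q=1$, $n=4$, $X_1=(1,1,1,1)'$, $X_2=(1,1,-1,-1)'$, $\beta=(3,0)'$,
$\lambda=8$ and $\rho=1/2$. Let the $\epsilon_i$ be uniform on $\{-1,1\}$. Here
$C=I$, so (C1), (C2) and \eqref{old} hold with $\delta=1/2$ and $\eta=11/12$.
Also $w\le2=G_n$ always. With probability $1/16$, however, $\epsilon=-X_1$, and
the lasso objective is
\[
8+2\|b\|_2^2+8(|b_1|-b_1)+8|b_2|.
\]
Its only minimizer is $b=0$, so \eqref{bound} fails.

\section{Proof of Theorem \ref{main}}

The event $\{w\le G_n\}$ says that
\begin{equation}\label{event}
w\le\rho\mu\qquad\text{and}\qquad w+\mu\sqrt q\le\sqrt n\,\Lm\bmin .
\end{equation}
Let $\widehat\beta$ be any lasso estimator, so that
$u=\sqrt n(\widehat\beta-\beta)$ minimizes $V$. Write $u=(x,z)$ with $x\in\R^q$.
Let $s$ be the largest number in $[0,1]$ such that
\begin{equation}\label{s}
s\Lm\|x\|_2^2\le(\mu+w)\|x\|_1 .
\end{equation}
Since $\|x\|_1\le\sqrt q\,\|x\|_2$, we have $s\|x\|_2\le(1+\rho)\mu\sqrt q/\Lm$,
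and \eqref{new} gives
\begin{equation}\label{cross}
(1-\eta)s\|x\|_2<(1-\rho)\mu\le\mu-w .
\end{equation}

We compare $u$ with $v=(sx,0)$. Put $d=u-v=((1-s)x,z)$. By (C1) and the
Cauchy--Schwarz and triangle inequalities,
\begin{align*}
v'Cd&\ge s(1-s)\Lm\|x\|_2^2-(1-\eta)s\|x\|_2\|z\|_1,\\
-W'd&\ge-w(1-s)\|x\|_1-w\|z\|_1,\\
\|\sqrt n\,\beta+u\|_1-\|\sqrt n\,\beta+v\|_1&\ge-(1-s)\|x\|_1+\|z\|_1 .
\end{align*}
As $\frac12u'Cu-\frac12v'Cv=\frac12d'Cd+v'Cd$, it follows that
\begin{equation}\label{key}
\begin{split}
0\ge V(u)-V(v)\ge\frac12d'Cd
&+(1-s)\big[s\Lm\|x\|_2^2-(\mu+w)\|x\|_1\big]\\
&+\big[\mu-w-(1-\eta)s\|x\|_2\big]\|z\|_1 .
\end{split}
\end{equation}
The first term is nonnegative. The second is zero, because either $s=1$ or
\eqref{s} is an equality. The last bracket is positive by \eqref{cross}. Hence
$z=0$ and $0=d'Cd\ge\Lm\|(1-s)x\|_2^2$. So no irrelevant variable is selected,
and $sx=x$.

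Now \eqref{s} reads $\|x\|_2^2\le2r\|x\|_1$ with $r=(\mu+w)/(2\Lm)$, that is,
\[
\sum_{j=1}^q(|x_j|-r)^2\le qr^2 .
\]
Thus $|x_j|\le(1+\sqrt q)r$ for every $j\le q$, and by \eqref{event},
\begin{equation}\label{sup}
\Lm|x_j|\le\frac{(1+\sqrt q)(\mu+w)}2
=w+\mu\sqrt q-\frac{(\sqrt q-1)(\mu-w)}2<\sqrt n\,\Lm\bmin .
\end{equation}
The last inequality is strict because $w<\mu$ when $q\ge2$, and because $w<G_n$
when $q=1$. Therefore $|\widehat\beta_j-\beta_j|<|\beta_j|$ for $j\le q$.
Together with $z=0$, this gives $\sign(\widehat\beta)=\sign(\beta)$. \qed

\begin{rmk}
The factor $(1+\sqrt q)/2$ in \eqref{sup} is what yields the exact threshold. The
usual estimate $|x_j|\le\|x\|_2\le\sqrt q\,(\mu+w)/\Lm$ would divide the first
entry of $G_n$ by $\sqrt q$. At this point \cite{YY} compares the tails of
$(C_{11}^{-1}(W_1,\dots,W_q)')_j$ and $W_j/\Lm$ on the basis of second moments,
which does not justify such a comparison for general noise. Inequality
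\eqref{sup} is deterministic and makes that step unnecessary.
\end{rmk}

\begin{rmk}\label{equality}
The theorem remains true with equality in \eqref{new}, a case that never arises
under \eqref{old}. The last bracket in \eqref{key} is then nonnegative, so
$d'Cd=0$ and $Xd=0$. This gives $C_{11}(1-s)x=-C_{12}z$, whence
\[
(1-s)\|x\|_1\le\frac{\sqrt q\,(1-\eta)}{\Lm}\|z\|_1=\frac{1-\rho}{1+\rho}\|z\|_1 .
\]
Since $Xu=Xv$, the values $V(u)$ and $V(v)$ differ only in the penalty, so
$V(u)\le V(v)$ forces $\|z\|_1\le(1-s)\|x\|_1$. Hence $z=0$ and $sx=x$, and the
proof ends as before.
\end{rmk}

\end{document}
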